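# The Attainable Error Rates of Anytime Bandit Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient and related algorithms for best arm identification (BAI) are usually compared by their rates of posterior convergence. The probability of false selection decays at a different rate, and its possible values have not been known. We determine exactly which rate functions can be attained by an anytime algorithm, that is, one that does not use the budget. The result covers every identification problem with finitely many answers, exactly one of them correct, for normal, Bernoulli, categorical or Poisson arms. For BAI and its usual variants, the criterion is the classical change-of-measure bound with alternative instances replaced by suitably concentrated priors. A one-step look-ahead algorithm attains every rate that meets it. We deduce that not knowing the budget costs a factor of exactly two in the worst case, and we find all attainable rates for two Bernoulli arms. With $k$ normal arms, the unavoidable loss against the best static allocation is a factor asymptotic to $\ln k$ for BAI and to $k/4$ for $\epsilon$-good arm identification.

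## 1 Introduction

In best arm identification (BAI), an agent samples $k$ arms sequentially and then names the one it believes to have the largest mean. Variants ask instead for the top few arms, all $\epsilon$-good arms [1] or all feasible arms [2]. With a budget of $n$ samples, performance is measured by the probability of false selection (PFS). Many popular methods are *anytime*: they never use $n$ and can be stopped in any round. Examples are the knowledge gradient (KG) [3], top-two sampling [4] and the improved knowledge gradient (iKG) of Yang, Gao and Ho [5].

Yang et al. seek the fastest rate at which the error can vanish, and a one-step look-ahead rule that reaches it in BAI and in any variant. Their analysis concerns the posterior probability of error on a typical sample path. However, the PFS is governed by atypical paths, and the two rates differ [6]. Tracking the optimal static allocation can even make the PFS subexponential [7]. In BAI with three or more arms, no algorithm has the best static rate at every instance [8, 9]. The problem is therefore to decide which *functions* of the instance can be attained as rates. It is the fixed-budget counterpart of the problem solved in [10] for fixed confidence; see also [11].

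**Contributions.** We solve this problem for anytime algorithms. Theorem 1 gives a necessary and sufficient condition for an arbitrary set of instances, together with an algorithm that attains every rate satisfying it. For BAI and its usual variants, Theorem 2 turns the condition into a static max–min inequality. We then compare anytime algorithms with those that know the budget, and show that the worst-case gap is a factor of two (Proposition 2 and Theorem 3). Finally, for normal arms, Theorem 4 determines to first order the loss against the best static allocation.

The closest work is by Komiyama, Tsuchiya and Honda [12]. They prove a necessary condition, also studied in [8] and recalled in Proposition 1. For algorithms that know $n$, they express the minimax rate as a limit of games with a growing number of batches. Komiyama, Jang and Honda [13] give anytime BAI algorithms that are minimax optimal up to a constant factor. In active hypothesis testing, the case of two hypotheses is solved in [14], and bounds for more hypotheses are given in [15]. Our condition is exact and involves no multistage game. Our algorithm uses Blackwell's projection method [16]. The main new idea is in the converse: an anytime algorithm can change its answer only at a moment when the data allow it to contradict every instance.

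## 2 Change of Measure and its Limitations

Arm $i$ has a base probability measure $\nu_i$ on $\mathbb R^m$. With parameter $\eta\in\mathbb R^m$, its samples have density $e^{\ell_i(\eta,y)}$ with respect to $\nu_i$, where
$$\ell_i(\eta,y)=\langle\eta,y\rangle-\psi_i(\eta),\qquad \psi_i(\eta)=\log\int e^{\langle \eta,y\rangle}\,d\nu_i(y).$$
We assume that $\psi_i$ is finite everywhere, and that $\ell_i(\eta,y)\le C(1+|y|^2)$ for all $\eta$ and all $y$ in the support of $\nu_i$. This holds for normal arms with known covariance and for Bernoulli, categorical and Poisson arms. The Kullback–Leibler divergence is
$$d_i(\eta,\eta')=\psi_i(\eta')-\psi_i(\eta)-\langle\nabla\psi_i(\eta),\eta'-\eta\rangle .$$

Let $\mathbb X=(\mathbb R^m)^k$. An *identification problem* consists of a set of instances $\Theta\subseteq\mathbb X$, a finite set of answers $\mathcal A$, and a correct answer $a(\theta)\in\mathcal A$ for each $\theta\in\Theta$. In round $t\ge0$, an algorithm recommends an answer $\hat a_t$, pulls an arm $I_t$ and observes a fresh sample $Y_{t+1}$. It may be randomized. We write $\mathcal F_n$ for its information after $n$ samples.

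An algorithm *attains* a function $\Gamma:\Theta\to[0,\infty)$ if
$$\liminf_{n\to\infty}-\frac1n\log\mathbb P_\theta\{\hat a_n\ne a(\theta)\}\ge\Gamma(\theta)\qquad\text{for all }\theta\in\Theta. \tag{1}$$
We call $\Gamma$ *attainable* if a single anytime algorithm satisfies (1). A *budget-aware family* may use a different algorithm for each $n$. Let $W$ be the set of probability vectors on the arms. The following bound is essentially that of [12, 8].

**Proposition 1.** *Suppose that a budget-aware family attains $\Gamma$. For every $x\in\mathbb X$ there are $w\in W$ and $b\in\mathcal A$ such that*
$$\sum_i w_i\,d_i(x_i,\theta_i)\ge\Gamma(\theta)\qquad\text{whenever }a(\theta)\ne b. \tag{2}$$

This bound tests the algorithm on samples from one fixed environment $x$. It ignores data that resemble one environment at first and another later. Such data can halve the rate of an anytime algorithm.

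**Proposition 2.** *For every $c>1/2$ there are a BAI problem with normal arms and finitely many instances, and a positive function $\Gamma$, such that a budget-aware family attains $\Gamma$ but $c\Gamma$ is not attainable.*

## 3 Attainable Rates

Fix $\Gamma$. A *prior* is a finitely supported probability distribution $\pi$ on $\Theta$, and $\delta_\theta$ is the point mass at $\theta$. For $x\in\mathbb X$, define the convex set of priors
$$B(x)=\{\pi:\ \mathbb E_\pi d_i(x_i,\theta_i)<\mathbb E_\pi\Gamma(\theta)\text{ for every arm }i\}.$$

To interpret this set, let the *score* of $\theta$ be $n\Gamma(\theta)$ plus its log-likelihood ratio against the law generating the data. An algorithm attaining $\Gamma$ cannot afford to contradict an instance whose score is positive and of order $n$. If $\pi\in B(x)$ and the samples come from $x$, then the $\pi$-average of the scores rises whichever arm is pulled. Once this average is positive, some score stays positive. Because scores move gradually, the recommendation is then locked in.

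We call a set $D$ of priors *saturated* if it is convex and contains every $B(x)$ that it meets. Intersections of saturated sets are saturated. For $b\in\mathcal A$, let $D_b$ be the smallest saturated set containing every $\delta_\theta$ with $a(\theta)\ne b$.

The algorithm stores the scores in the Euclidean space $\mathbb S=(\mathbb R^m\times\mathbb R)^k\times\mathbb R$. Put
$$z(\theta)=\big((\theta_i,\ \Gamma(\theta)-\psi_i(\theta_i))_{i\le k},\ 1\big),\qquad z(\pi)=\mathbb E_\pi z(\theta).$$
Let $u_i(y,c)\in\mathbb S$ have $(y,1)$ in block $i$, zeros in the other blocks, and $-c$ in the last coordinate. Let $v_i(\eta)=u_i(\nabla\psi_i(\eta),d_i(\eta,0))$. Then
$$\langle u_i(y,c),z(\theta)\rangle=\Gamma(\theta)+\ell_i(\theta_i,y)-c,\qquad \langle v_i(\eta),z(\theta)\rangle=\Gamma(\theta)-d_i(\eta,\theta_i). \tag{3}$$
Define closed convex cones and one-step indices by
$$K_b=\{s\in\mathbb S:\langle s,z(\pi)\rangle\le0\text{ for all }\pi\in D_b\},\qquad G_i(\zeta)=\sup_\eta\,\langle v_i(\eta),\zeta\rangle .$$

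> **Algorithm 1: Projection look-ahead**
>
> **Input:** $\Gamma$. Set $s_0=0$ and break ties in a fixed order. For $t=0,1,\dots$:
>
> 1. Recommend the answer $\hat a_t=b$ whose cone $K_b$ is nearest to $s_t$. Let $p_t$ be the projection of $s_t$ onto this cone.
> 2. Write $\zeta_t=s_t-p_t=((\xi_i,\beta_i)_{i\le k},\lambda)$. Pull the arm $I_t$ minimizing $G_i(\zeta_t)$.
> 3. Put $\eta_t=\xi_{I_t}/\lambda$ if $\lambda>0$, and $\eta_t=0$ otherwise.
> 4. Set $c_{t+1}=\max\{\ell_{I_t}(\eta_t,Y_{t+1}),-\log(t+1)\}$ and $s_{t+1}=s_t+u_{I_t}(Y_{t+1},c_{t+1})$.

Like KG and iKG, this rule looks one step ahead. Its objective is the squared distance from $s_t$ to $\bigcup_bK_b$. The quantity $2G_i(\zeta_t)$ bounds the first-order change in that objective when arm $i$ is pulled.

**Theorem 1.** *In any identification problem, a function $\Gamma:\Theta\to[0,\infty)$ is attainable if and only if*
$$\text{for every }x\in\mathbb X\text{ there is an answer }b\text{ with }B(x)\cap D_b=\emptyset. \tag{4}$$
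*When (4) holds, Algorithm 1 attains $\Gamma$.*

No regularity of $\Theta$, $a$ or $\Gamma$ is required. In particular, the theorem covers linear bandits and active testing of finitely many hypotheses.

For unstructured arms, the sets $D_b$ can be eliminated. Write $\partial=\mathbb X\setminus\Theta$. We call a problem *standard* if $\Theta$ is open and dense, $a$ is locally constant, and every neighborhood of a point of $\partial$ contains instances with different answers. BAI, top-arms, $\epsilon$-good and feasible arm identification are standard, with $\partial$ the set where the answer changes.

The *center* of a prior is $\bar\pi=\mathbb E_\pi\theta$. We call $\pi$ *concentrated* if
$$\max_iJ_i(\pi)<\mathbb E_\pi\Gamma,\qquad\text{where }J_i(\pi)=\mathbb E_\pi\psi_i(\theta_i)-\psi_i(\bar\pi_i).$$
For arms $\mathcal N(\mu_i,\sigma_i^2)$, we have $J_i(\pi)=\operatorname{Var}_\pi(\mu_i)/(2\sigma_i^2)$. For $x\in\Theta$, let $\operatorname{Alt}_\Gamma(x)$ be the set of concentrated priors whose center is not an instance with answer $a(x)$.

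**Theorem 2.** *For a standard problem and a positive function $\Gamma$, the following are equivalent.*

*(a) $\Gamma$ is attainable.*

*(b) Every concentrated prior has its center in $\Theta$. Moreover, if a mixture $\pi$ of concentrated priors $\pi_1,\dots,\pi_r$ is concentrated, then $a(\bar\pi)=a(\bar\pi_l)$ for some $l$.*

*(c) For every $x\in\Theta$,*
$$\max_{w\in W}\ \inf_{\pi\in\operatorname{Alt}_\Gamma(x)}\ \mathbb E_\pi\Big[\sum_iw_i\,d_i(x_i,\theta_i)-\Gamma(\theta)\Big]\ge0 .$$

Restricting (c) to point masses gives the classical bound (2). Concentrated priors thus supply exactly the constraints that (2) lacks. The conditions depend on $\pi$ only through $z(\pi)$, so by Carathéodory's theorem it suffices to use priors with at most $k(m+1)+1$ atoms.

Theorem 1 also shows that Proposition 2 describes the worst case.

**Theorem 3.** *In any identification problem, if a budget-aware family attains $\Gamma$, then $\Gamma/2$ is attainable. The constant $1/2$ cannot be increased.*

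## 4 BAI and its Variant Problems

### 4.1 Two Arms

For two Bernoulli arms, no algorithm is optimal at all instances [8], and none dominates equal allocation [17]. Theorem 2 gives the entire trade-off for anytime algorithms.

**Corollary 1.** *Suppose that the answer is the sign of a nonconstant affine function on $\mathbb X$, with zero set $\partial$. A positive $\Gamma$ is attainable if and only if there is a map $w:\partial\to W$ such that*
$$\Gamma(\theta)\le\inf_{x\in\partial}\sum_iw_i(x)\,d_i(x_i,\theta_i)\qquad\text{for all }\theta\in\Theta .$$

For BAI with Bernoulli means $\mu_1,\mu_2$, the attainable positive rates are therefore those bounded by
$$\inf_{0<p<1}\big[w(p)\operatorname{kl}(p,\mu_1)+(1-w(p))\operatorname{kl}(p,\mu_2)\big]$$
for some function $w:(0,1)\to[0,1]$. Here $\operatorname{kl}$ is the Bernoulli divergence.

### 4.2 Comparison with the Best Static Allocation

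Consider a standard problem with at least two answers and normal arms, rescaled to have identity covariance. Write $\|f\|_w^2=\sum_iw_i|f_i|^2$. The best rate of a static allocation chosen with knowledge of $\theta$ is [18, 8]
$$\Gamma^*(\theta)=\max_{w\in W}\inf_{x\in\partial}\tfrac12\|\theta-x\|_w^2 .$$
For BAI, this is the rate called $\Gamma^{\text{iKG}}$ in [5]. For $\epsilon$-good arms, it is studied in [19]. The *price of adaptivity* is $\rho^*=\inf\{\rho>0:\Gamma^*/\rho\text{ is attainable}\}$.

For a boundary point $x\in\partial$, consider the linear covering program
$$\rho(x)=\min\Big\{\sum_iw_i:\ w\ge0,\ \ \tfrac12\|\theta-x\|_w^2\ge\Gamma^*(\theta)\text{ for all }\theta\Big\}.$$
It is feasible, since $w=(1,\dots,1)$ satisfies the constraints. Let $\rho_\partial=\sup_{x\in\partial}\rho(x)$.

**Theorem 4.** *For every such problem, $\rho_\partial\le\rho^*\le(1+\sqrt{\rho_\partial})^2$.*

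Thus a large price is determined, up to a factor $1+o(1)$, by what happens at a single boundary point.

**Corollary 2.** *Let the $k$ arms be normal with unit variance. For BAI, $\rho^*=(1+o(1))\ln k$ as $k\to\infty$. For $\epsilon$-good arm identification with any $\epsilon>0$ and $k\ge2$,*
$$\tfrac14\big(1+\sqrt{k-1}\big)^2\le\rho^*\le\tfrac14\big(3+\sqrt{k-1}\big)^2 .$$

The posterior analysis in [5] treats these two problems in parallel. For the PFS, their prices are exponentially far apart.

## 5 Conclusion

We have characterized the rates at which anytime algorithms can drive the probability of false selection to zero. The constraints come from priors whose scores rise under every sampling decision, and one-step look-ahead suffices to meet them. The results are asymptotic, and we do not claim that the projections in Algorithm 1 can be computed efficiently in general. For budget-aware families, our condition determines the rates only up to the sharp factor of two.

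## A Proof of Proposition 1

We first prove two lemmas, which are also used for Theorem 1. Fix an anytime algorithm attaining $\Gamma$. Let $\mathbb P_0$ be its law when all parameters are zero, and let $\mathbf e$ be the last unit vector of $\mathbb S$. Put $H_n=\sum_{t=1}^nu_{I_{t-1}}(Y_t,0)$. By (3),
$$\langle H_n,z(\theta)\rangle=n\Gamma(\theta)+\log\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big|_{\mathcal F_n}.$$

Call $s\in\mathbb S$ *reachable* if there are $N_j\to\infty$, integers $n_j\ge0$ and events $E_j\in\mathcal F_{n_j}$ of positive probability such that
$$\sup_{E_j}\Big|N_j^{-1}\big(H_{n_j}+\mathbf e\log\mathbb P_0(E_j)\big)-s\Big|\to0 .$$
The zero vector is reachable with $n_j=0$. For any reachable $s$, the ratio $n_j/N_j$ converges, since $n_j$ is the sum of the count coordinates of $H_{n_j}$. Integrating the likelihood ratio over $E_j$ gives
$$N_j^{-1}\big(n_j\Gamma(\theta)+\log\mathbb P_\theta(E_j)\big)\to\langle s,z(\theta)\rangle. \tag{5}$$

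**Lemma 1.** *If $s$ is reachable, then all $\theta$ with $\langle s,z(\theta)\rangle>0$ have the same answer.*

*Proof.* Along a subsequence, some fixed answer $b$ satisfies
$$\mathbb P_0(E_j\cap\{\hat a_{n_j}=b\})\ge\mathbb P_0(E_j)/|\mathcal A|.$$
Replace $E_j$ by this intersection, which does not change $s$. If $a(\theta)\ne b$, then $E_j$ is an error event under $\theta$. For every $\alpha>0$, (1) gives $\mathbb P_\theta(E_j)\le C_{\alpha,\theta}\,e^{-n_j(\Gamma(\theta)-\alpha)}$. Hence the limit in (5) is at most zero. ∎

If some $\theta$ has $\langle s,z(\theta)\rangle>0$, we call $a(\theta)$ the *type* of $s$.

**Lemma 2.** *If $s$ is reachable, $x\in\mathbb X$ and $h>0$, then $s+h\sum_iw_iv_i(x_i)$ is reachable for some $w\in W$.*

*Proof.* Let $n_j'=n_j+\lfloor hN_j\rfloor$. Let $\mathbb Q_j$ be the law under which the first $n_j$ samples use parameter zero and later samples use $x$. Let $T_i$ and $S_i$ be the number and the sum of the samples of arm $i$ in the added rounds.

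Under $\mathbb Q_j(\cdot\mid E_j)$, the vector $S_i-T_i\nabla\psi_i(x_i)$ is a sum of martingale differences and has second moment $O(N_j)$. With probability tending to one, all these vectors therefore have norm at most $N_j^{2/3}$. The count vector $T$ takes at most $(hN_j+1)^k$ values. So for large $j$ there is an event $E_j'\subseteq E_j$ in $\mathcal F_{n_j'}$ on which these norm bounds hold and $T$ is constant, with
$$\log\mathbb Q_j(E_j')=\log\mathbb P_0(E_j)+O(\log N_j).$$
Pass to a subsequence on which $T/N_j\to hw$, where $w\in W$. Uniformly on $E_j'$,
$$\log\frac{d\mathbb Q_j}{d\mathbb P_0}\Big|_{\mathcal F_{n_j'}}=\sum_i\big(\langle x_i,S_i\rangle-T_i\psi_i(x_i)\big)=hN_j\sum_iw_id_i(x_i,0)+o(N_j).$$
Consequently,
$$\log\mathbb P_0(E_j')=\log\mathbb P_0(E_j)-hN_j\sum_iw_id_i(x_i,0)+o(N_j).$$
Together with $S_i/N_j\to hw_i\nabla\psi_i(x_i)$, this proves the lemma. ∎

For Proposition 1, apply Lemma 2 with $s=0$, $n_j=0$, $N_j=j$ and $h=1$, and then apply Lemma 1. By (3), this gives (2). At index $j$, these arguments use only the recommendation in round $j$. They therefore remain valid when a different algorithm is used for each budget $j$. ∎

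## B Proof of Proposition 2

Let $q\ge2$ be an integer, $L=q^3$ and $h=L^{-1/2}$. All arms have unit variance. There are two main arms, labelled $+$ and $-$, and $2L$ auxiliary arms, half with each label.

For $b\in\{+,-\}$, the instance $\theta^b$ gives mean $2+h$ to main arm $b$, mean $2$ to the other main arm, and mean $0$ to the auxiliary arms. For an auxiliary arm $l$ with label $b$, obtain $\theta^l$ from $\theta^b$ by raising the mean of arm $l$ to $1$. In both cases the best arm is $b$.

*A budget-aware family.* Put $M=2+L(1+1/q)^2+4q^2$. Let $u$ be the largest multiple of $q^2$ with $Mu\le n$.

1. Pull each main arm $u$ times, and tentatively select the one with the larger sample mean.
2. Pull each auxiliary arm of the opposite label $(1+1/q)^2u$ times. Keep the $q^2$ with the largest sample means.
3. Pull each kept arm $4u$ more times. Switch the answer if the mean of these new samples exceeds $1/2$ for some kept arm.

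We use the normal tail bound throughout. A correct tentative answer is switched with probability at most $q^2e^{-u/2}$. Under $\theta^\pm$, the tentative answer is wrong with probability at most $e^{-uh^2/4}$. Under $\theta^l$, a wrong tentative answer is retained only if one of the following occurs:

- Arm $l$ has sample mean below $1/(q+1)$ in step 2. This has probability at most $e^{-u/2}$.
- At least $q^2$ other arms reach that threshold. This has probability at most $\binom L{q^2}e^{-u/2}$.
- Arm $l$ fails the test in step 3. This has probability at most $e^{-u/2}$.

Thus the family attains $\Gamma(\theta^l)=1/(2M)$ and $\Gamma(\theta^\pm)=h^2/(4M)$.

*Anytime algorithms.* We apply Theorem 1, proved in Appendix C, to $c\Gamma$. Let $\pi$ be uniform on the $2L$ instances $\theta^l$. For both $x=\theta^+$ and $x=\theta^-$, every arm satisfies $\mathbb E_\pi d_i(x_i,\theta_i)=1/(4L)$. If $c>M/(2L)$, then $\pi\in B(\theta^+)\cap B(\theta^-)$.

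Since $\delta_{\theta^b}\in B(\theta^b)$, saturation gives $B(\theta^+)\subseteq D_-$ and $B(\theta^-)\subseteq D_+$. So $B(\theta^+)$ meets both $D_+$ and $D_-$, and (4) fails. Finally, $M/(2L)\to1/2$ as $q\to\infty$. ∎

## C Proof of Theorem 1

We first prove necessity, and then analyze Algorithm 1.

### Necessity

Fix an anytime algorithm attaining $\Gamma$, and define
$$D_b'=\{\pi:\langle s,z(\pi)\rangle\le0\text{ for every reachable }s\text{ of type }b\}.$$
This set is convex. By Lemma 1, it contains $\delta_\theta$ whenever $a(\theta)\ne b$.

We claim that $D_b'$ is saturated. Let $\pi,\pi'\in B(x)$ and $\pi'\notin D_b'$. We must show that $\pi\notin D_b'$. There is a reachable $s^0$ of type $b$ with $c:=\langle s^0,z(\pi')\rangle>0$. Choose $h>0$ such that
$$h\,|\langle v_i(x_i),z(\theta)\rangle|<c$$
for every arm $i$ and every $\theta$ in the finite support of $\pi'$. Repeated use of Lemma 2 gives reachable vectors
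$$s^{l+1}=s^l+h\sum_iw_i^l\,v_i(x_i),\qquad w^l\in W.$$

By (3) and the definition of $B(x)$, both $\langle s^l,z(\pi)\rangle$ and $\langle s^l,z(\pi')\rangle$ increase by at least a fixed positive amount at each step. In particular, for each $l$, some $\theta$ in the support of $\pi'$ has $\langle s^l,z(\theta)\rangle\ge c$. By the choice of $h$, the same $\theta$ has $\langle s^{l+1},z(\theta)\rangle>0$. Consecutive vectors therefore have the same type, so all have type $b$. Since $\langle s^l,z(\pi)\rangle>0$ for large $l$, we get $\pi\notin D_b'$. This proves the claim, and hence $D_b\subseteq D_b'$.

Now let $B(x)$ be nonempty, since otherwise (4) is trivial at $x$. By Lemma 2, some $s=\sum_iw_iv_i(x_i)$ is reachable. It satisfies $\langle s,z(\pi)\rangle>0$ for every $\pi\in B(x)$. Thus it has a type $b$, and $B(x)\cap D_b'=\emptyset$. This proves (4).

### Sufficiency

Assume (4). If $p$ is the projection of $s$ onto $K_b$, then $\langle p,s-p\rangle=0$ and $s-p$ lies in the polar cone of $K_b$. That polar is the closed cone generated by $\{z(\pi):\pi\in D_b\}$. In particular, $\lambda\ge0$ in Algorithm 1.

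**Lemma 3.** *In every round, $\min_iG_i(\zeta_t)\le0$.*

*Proof.* Drop the index $t$, and let $b$ be the recommended answer. If every $G_i(\zeta)$ is positive, there is an $x\in\mathbb X$ such that $\zeta$ lies in the open cone
$$O=\{\zeta':\langle v_i(x_i),\zeta'\rangle>0\text{ for all }i\}.$$
By (3), $\pi\in B(x)$ exactly when $z(\pi)\in O$. Write $\zeta=\lim_j\lambda_jz(\pi_j)$ with $\lambda_j>0$ and $\pi_j\in D_b$. For large $j$ we have $\pi_j\in B(x)$, so saturation gives $B(x)\subseteq D_b$.

Fix any $\theta\in\Theta$, and choose $\alpha>0$ with $\zeta+\alpha z(\theta)\in O$. For large $j$, the vector $\lambda_jz(\pi_j)+\alpha z(\theta)$ lies in $O$. It is a positive multiple of $z(\pi')$ for a prior $\pi'$, and so $\pi'\in B(x)\subseteq D_b$. Its inner product with $p\in K_b$ is therefore nonpositive. Letting $j\to\infty$ and using $\langle p,\zeta\rangle=0$ gives $\langle p,z(\theta)\rangle\le0$.

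As $\theta$ was arbitrary, $p$ belongs to every cone $K_{b'}$. Since $p$ is a nearest point to $s$ in their union, it is the projection of $s$ onto each of them. Hence $\zeta$ lies in each polar cone. By the argument of the first paragraph, $B(x)$ meets every $D_{b'}$, contradicting (4). ∎

We next show that the increment $U_{t+1}=s_{t+1}-s_t$ satisfies
$$\langle U_{t+1},\zeta_t\rangle\le G_{I_t}(\zeta_t)\le0\qquad\text{almost surely}. \tag{6}$$
Let $i=I_t$. The left side equals $\langle Y_{t+1},\xi_i\rangle+\beta_i-\lambda c_{t+1}$.

- If $\lambda>0$, convexity of $\psi_i$ gives $G_i(\zeta_t)=\beta_i+\lambda\psi_i(\xi_i/\lambda)$. Then (6) follows from $c_{t+1}\ge\ell_i(\xi_i/\lambda,Y_{t+1})$.
- If $\lambda=0$, it follows because $\langle\nabla\psi_i(r\xi_i),\xi_i\rangle$ tends, as $r\to\infty$, to the essential supremum of $\langle y,\xi_i\rangle$ under $\nu_i$.

Let $R_t=|\zeta_t|$ be the distance from $s_t$ to $\bigcup_bK_b$. We have
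$$R_{t+1}^2\le R_t^2+|U_{t+1}|^2,\qquad R_{t+1}\le R_t+|Y_{t+1}|+1+\log(t+1). \tag{7}$$
For the first inequality, compare $s_{t+1}$ with $p_t$ and use (6). For the second, compare it with $p_t-(c_{t+1}+\log(t+1))\mathbf e$. This point lies in the same cone as $p_t$, because $-\mathbf e$ belongs to every $K_b$.

Fix a large $n$. If $t\le n$ and $|Y_t|\le n^{1/8}$, our assumption on $\ell_i$ gives $|U_t|\le C'n^{1/4}$. If $|Y_t|>n^{1/8}$, the second inequality in (7) gives $R_t\le R_{t-1}+2|Y_t|$. For nonnegative $A,Z,c$, we have $\sqrt{(A+Z)^2+c^2}\le\sqrt{A^2+c^2}+Z$. Induction on $t$ therefore yields
$$R_n\le C'n^{3/4}+2Z_n,\qquad Z_n=\sum_{t\le n}|Y_t|\,\mathbf 1\{|Y_t|>n^{1/8}\}.$$

Fix $\theta\in\Theta$ and $\alpha,\kappa>0$. Successive conditioning gives
$$\mathbb P_\theta\{Z_n>\alpha n\}\le e^{-\kappa\alpha n}\Big(\max_i\mathbb E_{\theta_i}e^{\kappa|Y|\mathbf 1\{|Y|>n^{1/8}\}}\Big)^n,$$
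where $Y$ is a sample of arm $i$. All exponential moments are finite, so the maximum tends to one by dominated convergence. Since $\kappa$ is arbitrary, this probability decays faster than every exponential in $n$.

Finally, put
$$M_n=\prod_{t\le n}\exp\big(c_t-\ell_{I_{t-1}}(\theta_{I_{t-1}},Y_t)\big).$$
Because $e^{c_t}\le e^{\ell_{I_{t-1}}(\eta_{t-1},Y_t)}+1/t$, the $t$-th factor has conditional mean at most $1+1/t$. Thus $\mathbb E_\theta M_n\le n+1$. By (3), $\log M_n=n\Gamma(\theta)-\langle s_n,z(\theta)\rangle$.

If $\hat a_n\ne a(\theta)$, then $\delta_\theta\in D_{\hat a_n}$, and so $\langle s_n,z(\theta)\rangle\le|z(\theta)|R_n$. Markov's inequality gives
$$\mathbb P_\theta\{\hat a_n\ne a(\theta)\}\le(n+1)\,e^{-n\Gamma(\theta)+|z(\theta)|(C'n^{3/4}+2\alpha n)}+\mathbb P_\theta\{Z_n>\alpha n\}.$$
Letting $n\to\infty$ and then $\alpha\to0$ proves (1). ∎

## D Proof of Theorem 2

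Direct calculation gives
$$\mathbb E_\pi d_i(x_i,\theta_i)=J_i(\pi)+d_i(x_i,\bar\pi_i).$$
Hence every member of $B(x)$ is concentrated, and every concentrated $\pi$ belongs to $B(\bar\pi)$. For fixed $\pi$, the set $\{x:\pi\in B(x)\}$ is open. Since $\Gamma>0$, we have $\delta_x\in B(x)$ for $x\in\Theta$.

We also use the following separation fact. A convex set $D$ of priors misses $B(x)$ if and only if some $w\in W$ satisfies
$$\mathbb E_\pi\Big[\sum_iw_id_i(x_i,\theta_i)-\Gamma(\theta)\Big]\ge0\qquad\text{for all }\pi\in D. \tag{8}$$
The "if" direction is immediate. For the other, separate the convex set $\{(\mathbb E_\pi[\Gamma-d_i(x_i,\theta_i)])_{i\le k}:\pi\in D\}$ from the open positive orthant of $\mathbb R^k$.

*(a) implies (b).* For $x\in\Theta$, saturation gives $B(x)\subseteq D_b$ for all $b\ne a(x)$. Condition (4) then forces $B(x)\cap D_{a(x)}=\emptyset$. In particular, $B(x)$ and $B(x')$ are disjoint when $a(x)\ne a(x')$. Every neighborhood of a boundary point contains two answers, so openness gives
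$$B(x)=\emptyset\qquad\text{for all }x\in\partial. \tag{9}$$
Thus concentrated priors have their centers in $\Theta$.

Let $\pi$ be a concentrated mixture as in (b), and put $b=a(\bar\pi)$. If $a(\bar\pi_l)\ne b$ for all $l$, then $\pi_l\in B(\bar\pi_l)\subseteq D_b$. Convexity gives $\pi\in D_b\cap B(\bar\pi)$, a contradiction.

*(b) implies (c).* Let $x\in\Theta$ and $\pi\in B(x)$. The priors $(1-t)\pi+t\delta_x$, for $0\le t\le1$, lie in $B(x)$ and so are concentrated. Their centers form a segment in $\Theta$, on which the answer is constant. Hence $a(\bar\pi)=a(x)$. By (b), $\pi$ cannot be a mixture of members of $\operatorname{Alt}_\Gamma(x)$. Applying (8) to the convex hull of $\operatorname{Alt}_\Gamma(x)$ gives (c).

*(c) implies (a).* Let $D_b''$ be the convex hull of the concentrated priors whose center is not an instance with answer $b$. It contains $\delta_\theta$ whenever $a(\theta)\ne b$. By (c), $B(x)\cap D''_{a(x)}=\emptyset$ for $x\in\Theta$. In particular, the center of each member of $B(x)$ is an instance with answer $a(x)$.

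To see that $D_b''$ is saturated, let $\pi,\pi'\in B(x)$ with $\pi\in D_b''$. By openness and density, we may take $x\in\Theta$. Then $a(x)\ne b$, and therefore $\pi'\in D_b''$. It follows that $D_b\subseteq D_b''$.

If some $B(x)$ met every $D_b$, then by saturation any $\pi\in B(x)$ would lie in every $D_b''$. Moving $x$ into $\Theta$ while keeping $\pi\in B(x)$ gives a contradiction. So (4) holds, and Theorem 1 applies. ∎

## E Proof of Theorem 3

Form the sets $B(x)$ for the function $\Gamma/2$, and put
$$D_b^*=\{\pi:\mathbb E_\pi[\Gamma(\theta)\mathbf 1\{a(\theta)=b\}]\le\tfrac12\mathbb E_\pi\Gamma\}.$$
This set is convex and contains $\delta_\theta$ whenever $a(\theta)\ne b$.

Given $x$, take $w$ and $b$ from Proposition 1. Every $\pi\in B(x)$ satisfies
$$\mathbb E_\pi[\Gamma(\theta)\mathbf 1\{a(\theta)\ne b\}]\le\sum_iw_i\,\mathbb E_\pi d_i(x_i,\theta_i)<\tfrac12\mathbb E_\pi\Gamma .$$
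Thus $B(x)$ misses $D_b^*$ and is contained in $D_{b'}^*$ for every $b'\ne b$. All the sets $D_b^*$ are therefore saturated, so they contain the corresponding $D_b$, and (4) holds. Sharpness is Proposition 2. ∎

## F Proof of Theorem 4

If $\Gamma^*/\rho$ is attainable, then (9) holds. Applying (8) to the set of all priors gives $\rho(x)\le\rho$ for each $x\in\partial$. This proves the lower bound.

For the upper bound, let $\Gamma=\Gamma^*/(1+\sqrt{\rho_\partial})^2$, and suppose that Theorem 2(b) fails. Then there is a concentrated mixture $\pi=\sum_l\lambda_l\pi_l$ such that each segment from $\bar\pi$ to $\bar\pi_l$ contains a point $x^l\in\partial$. When $\bar\pi\in\partial$, we use the trivial mixture.

Put $f^l=x^l-\bar\pi$ and $V=\max_i\mathbb E_\pi|\theta_i-\bar\pi_i|^2$. The law of total variance gives $\sum_l\lambda_l|f_i^l|^2\le V$ for every arm $i$.

Let $w^*(\theta)$ attain $\Gamma^*(\theta)$, and let $w^l$ attain $\rho(x^l)$. The formula for $\Gamma^*$ defines it on all of $\mathbb X$, with value zero on $\partial$. The triangle inequality and the covering constraint at $x^l$ give
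$$\sqrt{2\Gamma^*(\theta)}\le\sqrt{2\Gamma^*(\theta+f^l)}+\|f^l\|_{w^*(\theta)}\le\|\theta-\bar\pi\|_{w^l}+\|f^l\|_{w^*(\theta)}.$$
Draw $\theta$ from $\pi$ and, independently, $l$ with probabilities $\lambda_l$. Taking $L^2$ norms yields
$$\sqrt{2\,\mathbb E_\pi\Gamma^*}\le\sqrt{\rho_\partial V}+\sqrt V.$$
Hence $\mathbb E_\pi\Gamma\le V/2=\max_iJ_i(\pi)$, which contradicts concentration. ∎

## G Proofs of Corollaries 1 and 2

**Corollary 1.** Necessity follows from (9) and (8). Conversely, the stated inequality implies (9), so concentrated priors have their centers in $\Theta$. There are two answers, and both answer sets are convex. The mixture condition of Theorem 2(b) is therefore automatic. ∎

**Corollary 2, BAI.** Goldberger [9] proves that, for $k\ge3$, every consistent budget-aware family has a worst-case ratio of $\Gamma^*$ to its own rate of at least $1+\sum_{j=3}^k(1+\sqrt{j-1})^{-2}$. This gives $\rho^*\ge\ln k-O(1)$. By Theorem 4, it remains to show that $\rho_\partial\le2+\ln k$.

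Order the arms so that $x\in\partial$ has $x_1=x_2\ge\dots\ge x_k$. Take $w_1=w_2=1/2$ and $w_j=1/(j-2)$ for $j\ge3$. These weights sum to at most $2+\ln k$. Let $\theta$ have best arm $j$, and put $f=\theta-x$.

Suppose that $j\le2$. Lowering the best arm and raising all others by half the top gap reaches $\partial$. So $2\Gamma^*(\theta)\le(f_1-f_2)^2/4\le\|f\|_w^2$.

Suppose that $j\ge3$. For $i<j$, the gap $g_i=\theta_j-\theta_i$ satisfies $0<g_i\le f_j-f_i$. Raising arm $i$ by $g_i$ reaches $\partial$, so $2\Gamma^*(\theta)\le w_i^*(\theta)g_i^2$. The power mean and Cauchy–Schwarz inequalities now give
$$2\Gamma^*(\theta)\le\frac1{\sum_{i<j}g_i^{-2}}\le\frac1{j-1}\Big(f_j-\frac{\sum_{i<j}f_i}{j-1}\Big)^2\le\frac{\|f\|_w^2}{j-1}\Big(\frac1{w_j}+\frac{\sum_{i<j}1/w_i}{(j-1)^2}\Big).$$
Since $\sum_{i<j}1/w_i=4+(j-2)(j-3)/2\le(j-1)^2$, the last expression is at most $\|f\|_w^2$. Thus $w$ is feasible for $\rho(x)$.

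**Corollary 2, $\epsilon$-good arms.** Put $r=\sqrt{k-1}$. By Theorem 4, it suffices to show that $\rho_\partial=(1+r)^2/4$. Let
$$\Delta_i(\theta)=\theta_i+\epsilon-\max_{j\ne i}\theta_j .$$
Arm $i$ is $\epsilon$-good exactly when $\Delta_i>0$, and $\partial$ is the set where some $\Delta_i$ vanishes.

Shifting arm $i$ by $-\Delta_i(\theta)/2$ and every other arm by $\Delta_i(\theta)/2$ reaches $\partial$. Hence $\Gamma^*(\theta)\le\Delta_i(\theta)^2/8$. If $\Delta_i(x)=0$ and $f=\theta-x$, then
$$\Delta_i(\theta)^2\le\max_{j\ne i}(f_i-f_j)^2\le(1+r)f_i^2+(1+1/r)\sum_{j\ne i}f_j^2 .$$
So $w_i=(1+r)/4$ and $w_j=(1+1/r)/4$ for $j\ne i$ are feasible for $\rho(x)$. Their sum is $(1+r)^2/4$.

For the reverse inequality, we adapt the positivity example of [8]. Take $x=(-\epsilon,0,\dots,0)$. For $j\ge2$ and small $h>0$, obtain $\theta^j$ from $x$ by lowering arm 1 by $h$ and raising arm $j$ by $rh$. Fix $\alpha\in(0,1)$. Consider the allocation that gives $\alpha/k$ to every arm, and a further $(1-\alpha)/2$ to each of arms 1 and $j$.

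A point $y$ with $\Delta_1(y)=0$ has $y_j-y_1\le\epsilon$. Under this allocation, half its squared distance from $\theta^j$ is therefore at least $(1-\alpha)(1+r)^2h^2/8$. For a point with $\Delta_i(y)=0$ and $i\ge2$, the same quantity is at least $\alpha(\epsilon-rh)^2/(8k)$. Thus, for small $h$,
$$\Gamma^*(\theta^j)\ge(1-\alpha)(1+r)^2h^2/8 .$$
For any $w$ feasible at $x$, averaging its constraints at $\theta^2,\dots,\theta^k$ gives
$$\frac{h^2}2\sum_iw_i\ge\frac{(1-\alpha)(1+r)^2h^2}8 .$$
Letting $\alpha\to0$ shows that $\rho(x)\ge(1+r)^2/4$. ∎
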